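# How Far Must an RL Agent Travel? The Minimax Effort of Sequential Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The policies of a reinforcement learning (RL) algorithm trace a curve in the space of occupancy measures. Nkhumise et al. (2024) compare algorithms by the normalized Wasserstein length of this curve, the *Effort of Sequential Learning* (ESL). We determine how small ESL can be. For episodic MDPs with horizon $H$, $A$ actions and arbitrarily many states, the minimax ESL of no-regret learning under the discrete ground metric is $\Theta(H^2\log A)$. With deterministic transitions it is $\Theta(H\log A)$. These bounds cover the whole infinite run, so the effort need not grow with the number $S$ of states or the number $K$ of episodes. We attain effort $O(H^2\log A)$ with Markov policies, an unknown model, and the minimax leading regret term $\tilde O(\sqrt{H^3SAK})$. Finally, for every transition kernel and ground metric, we show that the least worst-case effort equals the value of a game of chasing nested faces of the occupancy polytope.

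## 1 Introduction

The reward that an RL agent must give up in order to learn is well understood. In episodic tabular MDPs, the minimax regret is of order $\sqrt{H^3SAK}$ up to logarithms (Azar et al., 2017; Domingues et al., 2021). Much less is known about how far the agent's behaviour must change. Nkhumise et al. (2024) measure this change by the Wasserstein length of the occupancy measure trajectory, divided by the distance between its endpoints. Their measurements of this ratio, ESL, vary over orders of magnitude between algorithms and tasks. To interpret them, one needs to know how much movement the task forces on every algorithm.

To our knowledge, the only existing guarantees come from counting policy switches. Near-minimax regret is possible with $O(H+\log\log K)$ switches when $K$ is known (Zhang et al., 2022), and $\sqrt K$ regret is possible with $O(H\log K)$ switches when it is not (Qian et al., 2024). Both counts diverge with $K$. Since ESL is measured until convergence, they do not show that it can be bounded at all.

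Our approach rests on two ideas. *First*, a learner cannot distinguish a tie from a small gap until it has enough data. It is therefore led through a decreasing sequence of faces of the occupancy polytope. *Second*, exploration needs very little movement. A vanishing perturbation of a short reference path gathers enough data for near-optimal regret.

**Contributions.** *1. Minimax effort.* We determine the optimal worst-case ESL up to a constant factor, and show that stochastic transitions raise it by a factor of order $H$ (Theorem 1).

*2. An exact measure of task hardness.* We identify the least worst-case effort in each environment with the value of a finite-length game that involves no rewards or samples (Theorem 2). Not knowing the transitions does not increase this effort.

*3. Optimal effort with near-optimal regret.* One algorithm achieves both, without knowing $K$ (Section 4).

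## 2 Preliminaries

**Markov Decision Processes.** The states form $H$ layers, each with at most $S$ states, and the first layer is $\{s_1\}$. Every state has $A\ge2$ actions. Let $\mathcal Z$ be the set of state-action pairs and $D=|\mathcal Z|\le SAH$. Playing $z\in\mathcal Z$ gives a random reward in $[0,1]$ with mean $r(z)$, and a state in the next layer drawn from $P(\cdot|z)$. In the last layer we set $P(\cdot|z)=0$.

Policies $\pi(a|s)$ are Markov and may be stochastic. We write $\mathbb P^\pi$ for the law of the rollout $(z_1,\dots,z_H)$, $J(\pi)$ for the expected return, and $J^*,V^*,Q^*$ for the optimal values. Throughout, $\Lambda=H\log A$.

**Occupancy Measure.** Let $q_\pi(z)$ and $q_\pi(s)$ be the probabilities that a rollout visits $z$ and $s$. The occupancy measure is $v_\pi=q_\pi/H$. These measures form a convex polytope.

**Wasserstein Distance.** Fix a ground metric on $\mathcal Z$, scaled to have diameter at most 1, and let $\mathcal W$ be its 1-Wasserstein distance. It is a norm of the difference of its arguments, and

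$$\mathcal W(v_\pi,v_{\pi'})\le \mathrm{TV}(v_\pi,v_{\pi'})\le \mathrm{TV}(\mathbb P^\pi,\mathbb P^{\pi'}).\tag{1}$$

For the discrete metric, $\mathcal W=\mathrm{TV}$. Lower bounds for this metric extend to any other after multiplication by its smallest nonzero distance.

**Regret and Effort.** An algorithm starts from the uniform policy $\pi_0$ and deploys $\pi_k$ in episode $k\ge1$. Its regret is $\mathrm{Regret}(K)=\mathbb E\sum_{k=1}^K(J^*-J(\pi_k))$. It is *no-regret* if $\mathrm{Regret}(K)=o(K)$ on each MDP, including those with tied actions. When the algorithm is told the kernel, we require this only on MDPs with that kernel.

**Definition 1** (Effort and ESL, after Nkhumise et al., 2024). The effort of a run and, when the optimal policy $\pi^*$ is unique, the ESL are

$$C=\sum_{k\ge0}\mathcal W(v_{\pi_k},v_{\pi_{k+1}}),\qquad \bar\eta=\frac{\mathbb E\,C}{\mathcal W(v_{\pi_0},v_{\pi^*})}.$$

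We sum over the entire run, which allows convergence in the limit. The measure $v_{\pi_0}$ gives mass $1/A$ to the pairs $(s,\pi^*(s))$. Hence, for the discrete metric,

$$\mathbb E\,C\le\bar\eta\le2\,\mathbb E\,C.\tag{2}$$

Choosing a different initial policy changes $C$ by at most 1.

## 3 The Least Effort of Sequential Learning

Below, $O$ and $\Omega$ hide absolute constants, and $\tilde O$ also hides logarithmic factors.

**Theorem 1** (Minimax Effort). *Let $H,A\ge2$.*

*(a) There is an algorithm, knowing neither $P$, $r$ nor $K$, such that for every MDP, every ground metric and every $K$,*

$$\mathbb E\,C=O(H^2\log A),\qquad \mathrm{Regret}(K)=\tilde O\big(\sqrt{H^3SAK}+H^8S^2A\big).$$

*Its occupancy measures converge almost surely to an optimal one.*

*(b) If $S\ge(AH)^H$, there is a kernel with the following property. For every no-regret algorithm, even one that knows the kernel, there are Bernoulli rewards with a unique optimal policy on which $\mathbb E\,C=\Omega(H^2\log A)$ in the discrete metric.*

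*(c) For deterministic kernels, (a) and (b) hold with $H\log A$ in place of $H^2\log A$, and with the regret bound multiplied by $H^3$.*

By (2), the same rates hold for ESL in the discrete metric. We assemble the proof at the end of Section 4. First we note that bounded effort requires stochastic policies.

**Proposition 1** (Deterministic Policies). *A no-regret algorithm that deploys only deterministic policies has $\sup\bar\eta=\infty$ over two-armed Bernoulli bandits with a unique best arm.* (Proof in Appendix A.1)

### 3.1 Intrinsic Effort of an Environment

**Definition 2** (Deletion Game). Fix a kernel $P$. Initially all actions survive and the learner holds $\pi_0$. In each turn, an adversary deletes a nonempty set of state-action pairs, leaving at least one action at every state. The learner then replaces its policy $\pi$ by a policy $\pi'$ that uses only surviving actions, and pays $\mathcal W(v_\pi,v_{\pi'})$. Both players see all moves. The game ends when one action remains at every state. The *intrinsic effort* $\Gamma(P)$ is the minimax total payment.

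The game has at most $D$ turns. By backward induction, each continuation value is 1-Lipschitz in the learner's occupancy measure, and both players have optimal strategies. The occupancy measures available to the learner form a decreasing sequence of faces of the polytope.

**Theorem 2** (Exact Characterization). *Fix the state-action space and any ground metric.*

*(a) For every kernel $P$, every no-regret algorithm, even one that knows $P$, has $\sup_r\mathbb E\,C\ge\Gamma(P)$. The supremum is over Bernoulli rewards with a unique optimal policy.*

*(b) For every $\zeta>0$, there is one no-regret algorithm, not knowing $P$ or $r$, with $\mathbb E\,C\le\Gamma(P)+\zeta$ on every MDP.* (Proof in Appendix A.2)

Thus the unavoidable effort comes entirely from resolving near-ties. Estimating the model adds arbitrarily little.

### 3.2 Environments of Large Intrinsic Effort

**Proposition 2** (Hard Environments). *Let $\ell=\lfloor\log_2A\rfloor$, and let $1\le j\le H/2$ be an integer. In the discrete metric:*

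- *some kernel with at most $(Aj)^{2j}$ states per layer has $\Gamma\ge\ell j^2/3200$;*
- *some deterministic kernel with at most $A^j$ states per layer has $\Gamma\ge\ell j/8$.*

(Proof in Appendix A.3)

The quadratic growth arises as follows. Suppose that each action leads to a subtask where the adversary can force effort of order $n$. A random transition lets it force this effort in small instalments, in whichever subtasks it chooses. The learner then faces $n$ rounds of prediction with $A$ experts, and pays the regret of that problem on top of $n$. Each layer therefore turns $n$ into $n+\Omega(\sqrt{n\log A})$.

### 3.3 A Short Path to the Optimal Policy

For a temperature $\tau>0$, define

$$Q_\tau=r+PV_\tau,\qquad V_\tau(s)=\tau\log\Big(\frac1A\sum_ae^{Q_\tau(s,a)/\tau}\Big),\qquad \pi^\tau(a|s)=\frac1Ae^{(Q_\tau(s,a)-V_\tau(s))/\tau}.$$

We set $\pi^\infty=\pi_0$. Backward induction gives $0\le V_\tau\le V^*$.

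**Proposition 3** (Length of the Cooling Path). *As $\tau$ decreases from $\infty$ to $0$, the curve $\mathbb P^{\pi^\tau}$ has total variation length at most $H^2\log A$. If $P$ is deterministic, its length is at most $H\log A$.* (Proof in Appendix A.4)

The straight line to $v_{\pi^*}$ is shorter, but its direction can depend on arbitrarily small gaps. Locating $\pi^\tau$ requires values only to an accuracy proportional to $\tau$, so a learner can follow the cooling path.

## 4 Statistical Challenges and Solutions

To follow $\pi^\tau$ in an unknown MDP, the tracking errors must be summable over the whole run. At the same time, the data must cover every policy that could become relevant at a lower temperature. We meet both needs by adding a weak logarithmic barrier to the entropy-regularized objective.

**Parameters.** Fix $\nu\in(0,1]$ and a sufficiently large absolute constant $c_1$. For phase $m\ge1$, put

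$$\varepsilon_m=H2^{1-m},\quad \tau_m=\frac{\varepsilon_m}\Lambda,\quad \theta_m=\frac{\nu}{100m^3},\quad \iota_m=c_1\Big(m+\log\frac{2SAH}\nu\Big),$$

$$N'_m=\Big\lceil\frac{10^8H^5SD\,\iota_m}{\theta_m^2\varepsilon_m}\Big\rceil,\qquad N''_m=\Big\lceil\frac{10^8H^2D\,\iota_m}{\theta_m^3\varepsilon_m^2}\Big\rceil.$$

**Empirical Model.** We use all data collected so far. In phase $m$, a transition $(z,s')$ is *trusted* if it has been observed at least $12H^2\iota_m$ times. Let $\hat P$ equal the empirical transition frequency on trusted transitions and zero elsewhere. The missing probability ends the episode. Let $\hat r$ be the empirical mean reward, set to zero at unvisited pairs.

Write $\hat q_\mu$ for the visit probabilities of a policy $\mu$ under $\hat P$, and $\hat{\mathcal Z}$ for the pairs reachable under $\hat P$. With $\kappa_\mu(s)=\mathrm{KL}(\mu(\cdot|s)\,\|\,\pi_0(\cdot|s))\in[0,\log A]$, define

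$$\hat J(\mu)=\langle\hat q_\mu,\hat r\rangle-\tau_m\sum_s\hat q_\mu(s)\kappa_\mu(s).$$

**Algorithm 1.** For each phase $m=1,2,\dots$ and each batch $h=1,\dots,H$:

1. Recompute the empirical model.
2. Choose a policy $\hat\pi$ that maximizes $\displaystyle \hat J(\mu)+\frac{\theta_m\varepsilon_m}{D}\sum_{z\in\hat{\mathcal Z}}\log\hat q_\mu(z)$. Let it be uniform at states unreachable under $\hat P$.
3. Deploy $\hat\pi$ for $N'_m$ episodes if $h<H$, and for $N'_m+N''_m$ episodes if $h=H$.

Conditional entropy is concave in the joint measure. Step 2 is therefore a concave program in the at most $D$ variables $\hat q_\mu(z)$, with linear flow constraints. We assume that it is solved exactly.

**Proposition 4** (Effort and Regret of Algorithm 1). *Let $L$ be the length of the curve in Proposition 3. Then*

$$\mathbb E\,C\le L+4H+3H\sqrt{\Lambda\nu(1+\nu H)},\qquad \mathrm{Regret}(K)=\tilde O\Big(\nu^{-3}\big(\sqrt{H^3SAK}+H^8S^2A\big)\Big).$$

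*Moreover, $v_{\pi_k}$ converges almost surely to an optimal occupancy measure.* (Proof in Appendix A.5)

*Proof of Theorem 1.* For (a), use Propositions 3 and 4 with $\nu=1$. For (b), use Theorem 2(a) and Proposition 2 with $j=\lfloor H/2\rfloor$. For (c), use the deterministic cases of Propositions 2 and 3, and take $\nu=1/H$. ∎

## 5 Related Works

Nkhumise et al. (2024) introduce ESL, bound the error of estimating trajectory length from rollouts, and measure ESL for standard algorithms. They observe larger values under stochastic transitions, and Theorem 1 gives a worst-case counterpart of that observation. Schaul et al. (2022) measure cumulative policy change in deep RL.

Work on low-switching RL counts policy changes regardless of their size (Bai et al., 2019; Qiao et al., 2022; Zhang et al., 2022). Zhang et al. show that $\sqrt K$ regret requires $\Omega(\log\log K)$ batches. *We show that the total size of the changes can nevertheless stay bounded.* Bandits with movement costs (Koren et al., 2017) charge for distances between realized actions, whereas effort charges for distances between distributions.

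The deletion game is a structured case of nested convex body chasing (Bansal et al., 2018; Bubeck et al., 2020). Our lower bound follows the recursive scheme of Bubeck, Coester and Rabani (2023), who gain a square-root term at each level of a metric space. *Here, random transitions implement such a recursion using deletions alone.* The gain at each level comes from the classical coin-flipping bound for experts (Cesa-Bianchi et al., 1997). The idea of forcing a convergent learner to revise its answers through successively smaller perturbations comes from formal learning theory (Kelly and Mayo-Wilson, 2010).

Conditional entropy is a standard regularizer for MDPs (Neu et al., 2017), and Coester and Lee (2019) use it to control movement in metrical task systems. Müller and Cayci (2024) identify the discounted cooling path with the natural policy gradient flow. Levy et al. (2023) explore with a logarithmic barrier on occupancy measures. Layerwise exploration with truncated transitions appears in Qiao et al. (2022), Zhang et al. (2022) and Qian et al. (2024). Hu et al. (2026) combine these two exploration devices, and theirs is the closest algorithm to ours. *We use them to track the cooling path with summable error while keeping the minimax leading regret term.*

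## 6 Discussion and Future Works

No-regret learning can be done at bounded effort, and the optimal worst-case order of that effort is compatible with near-optimal regret. The intrinsic effort $\Gamma(P)$ gives an algorithm-independent baseline for each environment.

The results have limits. The $H^2$ lower bound uses exponentially many states, and the optimal rate for $S=\mathrm{poly}(H,A)$ remains open. It also uses very small gaps and hence very long runs. For a moderate budget $K$ fixed in advance, the switching bound $O(H+\log\log K)$ can be smaller than ours. Finally, the algorithm in Theorem 2(b) comes with no useful regret rate. We do not know whether effort $O(\Gamma(P))$ and minimax regret can be attained together in every environment.

## A Theoretical Analysis

### A.1 Proof of Proposition 1

Suppose that $\mathbb E\,C\le B$ whenever the two means differ. Each partial sum of $\mathbb E\,C$ depends on finitely many Bernoulli draws, so it is continuous in the means. Hence $\mathbb E\,C\le B$ also for the means $(\frac12,\frac12)$.

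On that instance, the algorithm almost surely switches arms finitely often. So for some $k$ and some arm, say arm 2, the event that arm 2 is never played after episode $k$ has positive probability. Under the means $(\frac12,\frac34)$, this event has at least $2^{-k}$ times that probability, because it involves at most $k$ draws from arm 2. The regret on this second instance is then linear, a contradiction. Since $\bar\eta\ge\mathbb E\,C$, the claim follows. ∎

### A.2 Proof of Theorem 2

**Lower bound.** Let $\bar v_k(r)=\mathbb E_r\,v_{\pi_k}$ under Bernoulli rewards with means $r$. This point lies in the occupancy polytope. For fixed $k$, it is continuous in $r$.

Fix $\zeta>0$ and an optimal adversary in the deletion game. We construct replies $y_t$, times $k_t$ and rewards $r_t$, starting from $y_0=v_{\pi_0}$, $k_0=0$ and $r_0\equiv\frac12$. We maintain

$$\mathcal W(\bar v_{k_i}(r_t),y_i)<\zeta\qquad\text{for all }i\le t.\tag{3}$$

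At turn $t$, the adversary sees $y_0,\dots,y_{t-1}$ and deletes some pairs. Obtain $r_t$ from $r_{t-1}$ by lowering the rewards of these pairs by $\delta_t\in(0,\frac14]$. By continuity, we can choose $\delta_t$ so small that (3) still holds for $i<t$.

Under $r_t$, surviving actions have mean $\frac12$ and deleted actions have smaller means. The optimal occupancy measures are therefore exactly the legal replies at turn $t$. Suboptimality is an affine function of the occupancy measure, and the regret is $o(K)$. Thus the suboptimality of $\bar v_k(r_t)$ tends to zero along a subsequence. By compactness, some legal reply $y_t$ is a limit point of $(\bar v_k(r_t))_k$. Choose $k_t>k_{t-1}$ so that (3) holds for $i=t$.

The game ends after $T\le D$ turns, and $r_T$ has a unique optimal policy. The triangle inequality, Jensen's inequality and (3) give

$$\mathbb E_{r_T}C\ \ge\ \sum_{t=1}^T\mathcal W\big(\bar v_{k_{t-1}}(r_T),\bar v_{k_t}(r_T)\big)\ \ge\ \sum_{t=1}^T\mathcal W(y_{t-1},y_t)-2D\zeta\ \ge\ \Gamma(P)-2D\zeta.$$

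Letting $\zeta\to0$ proves (a).

**Upper bound: the algorithm.** Fix $\zeta\in(0,1)$. First deploy $\pi_0$, which costs no effort, and let $\tilde P$ be the empirical kernel, chosen arbitrarily at unvisited pairs. Since $q_\pi\le A^Hq_{\pi_0}$, the rollout laws of any policy under $P$ and $\tilde P$ differ in total variation by at most

$$A^H\sum_zq_{\pi_0}(z)\,\|P(\cdot|z)-\tilde P(\cdot|z)\|_1.$$

After $N$ episodes, each summand has expectation $O(\sqrt{S/N})$. We can thus fix $N$, independently of $P$, so that this bound is at most $\zeta$ with probability at least $1-\zeta$. On that event, every payment in the deletion game differs by at most $2\zeta$ between $P$ and $\tilde P$. An optimal learner strategy for $\tilde P$ then pays at most $\Gamma(P)+4D\zeta$ under $P$.

Next run stages $m=1,2,\dots$ while simulating this strategy. Let $\rho_m$ be its current policy and $\zeta_m=\zeta2^{-m}$. In stage $m$:

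1. Deploy the statewise mixture $(1-\zeta_m)\rho_m+\zeta_m\pi_0$ for $N_m=\lceil4^m\zeta_m^{-H}\rceil$ episodes.
2. From this stage's data, form the set $B_m$ of models whose mean reward and transition probabilities at each visited $z$ are within $\sqrt{\log(2(S+1)DN_m/\zeta_m)/(2n(z))}$ of the empirical ones. Here $n(z)$ is the number of visits. The set is nonempty, and by Hoeffding's inequality it contains the true model with probability at least $1-\zeta_m$.
3. Update the running intersection of these sets. If it becomes empty, *restart*: replace it by $B_m$ and reset the simulated game.
4. Delete in the game every action that is suboptimal in all models of the intersection. If any new action is deleted, compute the strategy's reply.

At least one action survives at every state, so these deletions are legal.

**Regret.** Every reachable $z$ has conditional expected count at least $4^mq_{\pi_0}(z)$ in stage $m$. By Chebyshev's inequality and Borel–Cantelli, its count almost surely exceeds $2^m$ for all large $m$. Also almost surely, $B_m$ contains the true model for all large $m$. So $B_m$ shrinks to the true model on reachable pairs.

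By backward induction, the optimal action values of all models in $B_m$ converge uniformly to $Q^*$ at reachable states. Hence $J(\rho_m)=J^*$ eventually, and the per-episode regret tends to zero almost surely. Bounded convergence gives $\mathrm{Regret}(K)=o(K)$.

**Effort.** By coupling, mixing moves the occupancy measure in stage $m$ by at most $H\zeta_m$. It therefore adds at most $2H\zeta$ in total.

With probability at least $1-2\zeta$, the kernel $\tilde P$ is accurate and every $B_m$ contains the true model. Then there is no restart, and the path $(\rho_m)$ has length at most $\Gamma(P)+4D\zeta$.

In all cases, this length is at most $(D+1)(1+R)$, where $R$ is the number of restarts. Each restart requires a set that misses the true model, and each such set is involved in at most two restarts. Thus $\mathbb ER\le2\zeta$. Altogether,

$$\mathbb E\,C\le\Gamma(P)+(2H+8D+4)\zeta.$$

Rescaling $\zeta$ proves (b). ∎

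### A.3 Proof of Proposition 2

A *tree* of depth 0 is a single leaf. A tree of depth $j+1$ has a root with $2^\ell$ actions. Each action leads to a distribution over the roots of its own disjoint trees of depth $j$.

A *flow* of size $x\ge0$ is $x$ times the visit probabilities of a policy that uses only surviving actions. Its restriction to a subtree is a flow in that subtree.

We consider a version of the deletion game in which the learner holds a flow and may also change its size. The cost of a move is the $\ell_1$ change in the vector of leaf masses. In particular, a move costs at least the absolute change in size.

Call a tree **$b$-hard** if the adversary has a strategy of the following form. Play consists of finitely many rounds. At the start of a round, the adversary sees the current flow and announces a *price* $p\in[0,1]$. It then makes an adaptive sequence of deletions, and the learner replies to each. The learner may also change its flow between rounds. Against every learner, the strategy must guarantee that:

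- the cost within each round is at least $px/2$, where $x$ is the size at the start of that round;
- the prices sum to at least $b$.

A leaf is 0-hard.

**Lemma 1.** *Let $T$ be $b$-hard. If each root action leads deterministically to its own copy of $T$, the resulting tree is $(b+\ell)$-hard.*

*Proof.* Play $\ell$ rounds of price 1. In each, delete the half of the surviving root actions that carries more flow. Leaves of total mass at least $x/2$ must be emptied. Afterwards, all flow enters one copy of $T$, where we play its strategy. ∎

**Lemma 2.** *Let $n=\ell m\ge2$ for an integer $m$, and let $T$ be $(n+1)$-hard. If each root action leads uniformly at random to one of its own $n$ copies of $T$, the resulting tree is $\ell(m+\sqrt{m/12})$-hard.*

*Proof.* For each root action $a$, queue the strategies of its $n$ copies one after another. This gives a sequence of subrounds with prices in $[0,1]$ and total price at least $n(n+1)$. A *strike* on $a$ plays the next subrounds in this queue until their prices sum to at least $n$. Each strike consumes less than $n+1$, so $n$ strikes on $a$ are available.

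Let $x_a$ be the flow through $a$. Each copy below $a$ has size $x_a/n$.

*Claim.* In any interval of play that contains a strike on $a$, the cost at the leaves below $a$ is at least $x_a^0/2$, where $x_a^0$ is the value of $x_a$ at the start of the interval.

To see this, let $\underline x$ be the minimum of $x_a$ over the interval. Call a copy *active* while one of its subrounds is being played. Active copies incur total cost at least $n\cdot\underline x/(2n)=\underline x/2$. At every move, at least $n-1$ copies are inactive, and each incurs at least $1/n$ times the absolute change in $x_a$. These changes sum to at least $x_a^0-\underline x$. So inactive copies incur at least $(1-1/n)(x_a^0-\underline x)\ge(x_a^0-\underline x)/2$. Adding the two costs proves the claim.

The strategy for the new tree has three parts.

1. In round $t=1,\dots,n$, let $w_t$ be the learner's distribution over root actions, chosen arbitrarily if the flow is zero. Pick a set $I_t$ of root actions, announce the price $w_t(I_t)$, and strike each $a\in I_t$ once. The claim, summed over $a\in I_t$, justifies this price.
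2. Let $M=\min_a|\{t:a\in I_t\}|$. In a round of price 0, delete all root actions except one that attains this minimum.
3. Play the remaining $n-M$ strikes on that action as rounds of price 1. The claim justifies these prices too.

The total price is $n+\sum_tw_t(I_t)-M$.

To choose the sets, identify the actions with $\{0,1\}^\ell$ and split the $n$ rounds into $\ell$ blocks of length $m$. In block $i$, take $I_t=\{a:a_i=\omega_t\}$ for a bit $\omega_t$. For independent fair bits, $M=\sum_{i}(m-|Y_i|)/2$, where each $Y_i$ is a sum of $m$ independent signs. Hölder's inequality gives

$$\mathbb E|Y_i|\ge\frac{(\mathbb EY_i^2)^{3/2}}{(\mathbb EY_i^4)^{1/2}}\ge\sqrt{m/3}.$$

Thus $n/2-\mathbb EM\ge\ell\sqrt{m/12}$.

Now choose the bits deterministically, using

$$\Psi_t=\sum_{t'\le t}w_{t'}(I_{t'})+\frac{n-t}2-\mathbb E[M\mid\omega_1,\dots,\omega_t],$$

where the expectation is over fair future bits. The two candidates for $I_t$ are complementary, so the two resulting values of $\Psi_t$ average to $\Psi_{t-1}$. Pick the larger. Then $\sum_tw_t(I_t)-M=\Psi_n\ge\Psi_0\ge\ell\sqrt{m/12}$. ∎

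**Iterating the lemmas.** Lemma 1 gives a deterministic $\ell j$-hard tree of depth $j$ with at most $A^j$ leaves.

We claim that for every $j$ there is an $\ell j^2/400$-hard tree of depth $j$. For $j\le400$, the deterministic tree suffices. Suppose the claim holds for some $j\ge400$. Put $u=j^2/400\ge400$ and $m=\lfloor u\rfloor-1$. Then $\ell m+1\le\ell u$, so Lemma 2 applies, and

$$m+\sqrt{m/12}\ \ge\ u-2+\frac{\sqrt u}4\ \ge\ u+\frac{\sqrt u}{10}+\frac1{400}\ =\ \frac{(j+1)^2}{400}.$$

This proves the claim. In the tree of depth $j$, each level multiplies the number of leaves by at most $A^2j^2$. So there are at most $(Aj)^{2j}$ leaves.

**From trees to MDPs.** Place a $b$-hard tree of depth $j$ in layers $1,\dots,j+1$. Continue each leaf along its own deterministic chain to layer $H$. Any actions beyond the first $2^\ell$ duplicate an existing action and are deleted in the first turn.

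At least $H/2$ layers carry the leaf distribution. So a change of $c$ in its $\ell_1$ distance changes the occupancy measure by at least $c/4$ in total variation. All flows now have size 1, and the adversary forces leaf cost at least $b/2$. It then finishes the game arbitrarily. Hence $\Gamma\ge b/8$, which gives both bounds. ∎

### A.4 Proof of Proposition 3

Put $\beta=1/\tau$ and define

$$\Delta(s,a)=V^*(s)-Q^*(s,a)\ge0,\qquad \Phi=\beta(V^*-V_\tau),\qquad U=\beta\Delta+P\Phi.$$

The definitions in Section 3.3 become

$$e^{-\Phi(s)}=\frac1A\sum_ae^{-U(s,a)},\qquad \pi^\tau(a|s)=\frac1Ae^{\Phi(s)-U(s,a)}.$$

This recursion is smooth on $\beta\in[0,\infty)$. At $\beta=0$ it gives $\Phi=0$ and the policy $\pi_0$. Keeping only an optimal action $a^*$ in the sum shows that $\Phi(s)\le\log A+P\Phi(s,a^*)$. Hence $\Phi(s_1)\le\Lambda$ for every $\beta$.

Denote derivatives in $\beta$ by dots. Then

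$$\dot\Phi(s)=\sum_a\pi^\tau(a|s)\,\dot U(s,a),\qquad \dot U=\Delta+P\dot\Phi.$$

Both are nonnegative by backward induction. Under $\mathbb P^{\pi^\tau}$, these identities give

$$\mathbb E\dot\Phi(s_{h+1})\le\mathbb E\dot U(z_h)=\mathbb E\dot\Phi(s_h)\le\dot\Phi(s_1).$$

The derivative of the log-probability of a rollout is $Y=\sum_h\big(\dot\Phi(s_h)-\dot U(z_h)\big)$. The total variation speed of the curve is therefore

$$\tfrac12\mathbb E|Y|\le\tfrac12\sum_h\mathbb E\big[\dot\Phi(s_h)+\dot U(z_h)\big]\le H\dot\Phi(s_1).$$

Integrating over $\beta$ bounds the length by $H\Lambda$.

If $P$ is deterministic, the sum telescopes to $Y=\dot\Phi(s_1)-\sum_h\Delta(z_h)$. Both terms are nonnegative and $\mathbb EY=0$. So $\frac12\mathbb E|Y|\le\dot\Phi(s_1)$, and the length is at most $\Lambda$. ∎

### A.5 Proof of Proposition 4

We omit the phase index $m$ when it is clear. Note that $\tau\Lambda=\varepsilon\le H$ and $\theta\le1/100$.

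#### A.5.1 Regularized suboptimality

For a policy $\mu$, let

$$g_\mu(s)=\tau\,\mathrm{KL}\big(\mu(\cdot|s)\,\|\,\pi^\tau(\cdot|s)\big)=V_\tau(s)-\sum_a\mu(a|s)Q_\tau(s,a)+\tau\kappa_\mu(s),$$

and let $G(\mu)=\sum_sq_\mu(s)g_\mu(s)$. The chain rule and telescoping give

$$G(\mu)=\tau\,\mathrm{KL}(\mathbb P^\mu\|\mathbb P^{\pi^\tau})=V_\tau(s_1)-J(\mu)+\tau\sum_sq_\mu(s)\kappa_\mu(s).\tag{4}$$

The last term lies in $[0,\varepsilon]$. The bound $\Phi(s_1)\le\Lambda$ from A.4 gives $V_\tau(s_1)\in[J^*-\varepsilon,J^*]$. Therefore

$$\big|G(\mu)-(J^*-J(\mu))\big|\le\varepsilon.\tag{5}$$

The same telescoping shows that the expected sum of $g_\mu$ from any state onward is at most $H+\varepsilon\le2H$.

Let $\sigma^2(z)$ be the variance of the reward plus $V_\tau$ of the next state, when $z$ is played. We claim that

$$\langle q_\mu,\sigma^2\rangle\le9H^2\qquad\text{for every }\mu.\tag{6}$$

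Indeed, $V_\tau(s)-PV_\tau(s,a)+\tau\log A\ge0$ for every $a$. With $V_\tau(s_{H+1})=0$, it follows that

$$\begin{aligned}\sum_h\mathbb E\,\mathrm{Var}\big(V_\tau(s_{h+1})\mid z_h\big)&\le\sum_h\mathbb E\big[V_\tau(s_h)^2-(PV_\tau(z_h))^2\big]\\&\le2H\sum_h\mathbb E\big[V_\tau(s_h)-PV_\tau(z_h)+\tau\log A\big]\\&=2H(V_\tau(s_1)+\varepsilon)\le4H^2.\end{aligned}$$

Each reward has variance at most $1/4$. So $\langle q_\mu,\sigma^2\rangle\le H/2+8H^2$, which proves (6).

#### A.5.2 Concentration

Let $K_m$ be the deterministic number of episodes in phases $1,\dots,m$. Regard the observations at each $z$ as drawn in advance from an i.i.d. sequence. Let $\tilde P_n,\tilde r_n$ be the untruncated empirical estimates from the first $n$ of them. Let $\mathcal E_m$ be the event that, for all $z$, $s'$ and $1\le n\le K_m$:

- **(E1)** $|\tilde P_n(s'|z)-P(s'|z)|\le\sqrt{2P(s'|z)\iota/n}+\iota/n$.
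- **(E2)** $|(\tilde r_n+\tilde P_nV_\tau-Q_\tau)(z)|\le\sigma(z)\sqrt{2\iota/n}+H\iota/n$.
- **(E3)** Each batch of phase $m$, with policy $\hat\pi$ and length $N$, visits $z$ at least $Nq_{\hat\pi}(z)/2-\iota$ times.

For (E1) and (E2) we use Bernstein's inequality. For (E3), a binomial variable $X$ satisfies $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$, and we apply Markov's inequality conditionally on the past. A union bound gives

$$\mathbb P(\mathcal E_m^c)\le(2(S+1)K_m+H)De^{-\iota_m}.$$

Now $K_m$ is at most $4^m\iota_m$ times a fixed polynomial in $m,S,A,H,1/\nu$. So a large enough absolute constant $c_1$ ensures

$$H^2\,\mathbb P(\mathcal E_m^c)\le\theta_{m+1}\varepsilon_{m+1}.\tag{7}$$

Assume $\mathcal E_m$, and consider any time in phase $m$. Let $n(z)$ be the number of visits to $z$ so far. Let $X$ be the count of a transition $(z,s')$, and let $x=n(z)P(s'|z)$. By (E1),

$$|X-x|\le \frac{x}{4H}+3H\iota.$$

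If the transition is trusted, then $|X-x|\le(X+x)/(4H)$, so $X$ and $x$ are within a factor $1+1/H$ of each other. Multiplying along rollouts gives, for every $\mu$ and $z$,

$$\tfrac13\hat q_\mu(z)\le\mathbb P^\mu(z\text{ is reached using only trusted transitions})\le3\hat q_\mu(z).\tag{8}$$

In particular, $\hat q_\mu\le3q_\mu$. If the transition is not trusted, then $x\le20H^2\iota$.

Let $u(z)$ be the true probability of an untrusted transition from $z$. Define

$$w(z)=\frac{\iota}{n(z)+\iota},\qquad b(z)=\min\big\{H,\ 2\sigma(z)\sqrt{w(z)}+40SH^3w(z)\big\},\qquad \xi=\hat r+\hat PV_\tau-Q_\tau.$$

Then

$$u\le40SH^2w,\qquad Hu\le b,\qquad|\xi|\le b.\tag{9}$$

To check this, note that $u\le1$ and $|\xi|\le H$ always. This settles the case $n(z)<\iota$, where $w(z)>1/2$. Otherwise $\iota/n(z)\le2w(z)$. We then use $u(z)\le20SH^2\iota/n(z)$, the bound (E2), and the fact that truncation removes empirical mass at most $12SH^2\iota/n(z)$.

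Let $b_m$ denote $b$ at the start of phase $m$. We measure the uncertainty at that time by

$$\alpha_m=\max_\mu\big\{\langle q_\mu,b_m\rangle-\theta_mG_m(\mu)\big\}.$$

This is defined whether or not $\mathcal E_m$ holds. It lies in $[0,H^2]$, since $G_m\ge0$ and $G_m(\pi^{\tau_m})=0$. Counts only increase, so throughout phase $m$,

$$\langle q_\mu,b\rangle\le\alpha+\theta G(\mu)\qquad\text{for all }\mu.\tag{10}$$

#### A.5.3 Tracking and coverage in one batch

**Lemma 3.** *On $\mathcal E_m$, the policy $\hat\pi$ and the model of every batch in phase $m$ satisfy*

$$G(\hat\pi)\le4\theta\varepsilon+23\alpha,\qquad \sum_{z\in\hat{\mathcal Z}}\frac{\hat q_\mu(z)}{\hat q_{\hat\pi}(z)}\le\frac{7D}{\theta\varepsilon}\big(\varepsilon+\alpha+G(\mu)\big)\quad\text{for all }\mu.$$

*Proof.* Let $\hat G(\mu)=\sum_s\hat q_\mu(s)g_\mu(s)$. By (8), $\hat G\le3G$.

For a converse, split a rollout at its first untrusted transition. The states before that transition contribute at most $3\hat G(\mu)$ to $G(\mu)$. An untrusted transition occurs with probability at most $\langle q_\mu,u\rangle$, and the expected remainder is at most $2H$. By (9) and (10),

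$$G(\mu)\le3\hat G(\mu)+2\alpha+2\theta G(\mu).\tag{11}$$

The flow equations of $\hat P$ give $\sum_s\hat q_\mu(s)V_\tau(s)=V_\tau(s_1)+\langle\hat q_\mu,\hat PV_\tau\rangle$. Substituting this into the definition of $\hat G$, and using (8)–(10), we obtain

$$\hat J(\mu)=V_\tau(s_1)-\hat G(\mu)+\langle\hat q_\mu,\xi\rangle,\qquad|\langle\hat q_\mu,\xi\rangle|\le3\alpha+3\theta G(\mu).\tag{12}$$

The barrier makes $\hat q_{\hat\pi}$ positive on $\hat{\mathcal Z}$. At this maximizer, the derivative of the objective in the direction $\hat q_\mu-\hat q_{\hat\pi}$ is nonpositive. By concavity, the derivative of $\hat J$ in that direction is at least $\hat J(\mu)-\hat J(\hat\pi)$. Together with (12), this gives

$$\begin{aligned}0\le\frac{\theta\varepsilon}D\sum_{z\in\hat{\mathcal Z}}\frac{\hat q_\mu(z)}{\hat q_{\hat\pi}(z)}&\le\theta\varepsilon+\hat J(\hat\pi)-\hat J(\mu)\\&\le\theta\varepsilon+\hat G(\mu)-\hat G(\hat\pi)+6\alpha+3\theta\big(G(\mu)+G(\hat\pi)\big).\end{aligned}\tag{13}$$

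Take $\mu=\pi^\tau$, for which $G=\hat G=0$. Then $\hat G(\hat\pi)\le\theta\varepsilon+6\alpha+3\theta G(\hat\pi)$. By (11),

$$G(\hat\pi)\le3\theta\varepsilon+20\alpha+11\theta G(\hat\pi).$$

As $\theta\le1/100$, this proves the first claim. Substituting it and $\hat G(\mu)\le3G(\mu)$ into (13) proves the second. ∎

#### A.5.4 Contraction over one phase

**Lemma 4.** *On $\mathcal E_m$, we have $\alpha_{m+1}\le\frac12\theta_{m+1}(\varepsilon_m+\alpha_m)$.*

*Proof.* Fix the data and a policy $\mu$, and put $F=\varepsilon+\alpha+G(\mu)$. Let $\hat q^h$ refer to the model used in batch $h$. Let $w^h,u^h$ be the values of $w,u$ at the end of that batch. If the batch has length $N$, then (E3) and (8) give $w^h(z)\le6\iota/(N\hat q^h_{\hat\pi}(z))$ on $\hat{\mathcal Z}$. By Lemma 3,

$$\langle\hat q^h_\mu,w^h\rangle\le\frac{42\,\iota DF}{N\theta\varepsilon}.\tag{14}$$

Call a rollout *covered up to layer $h$* if, for every $i<h$, its $i$th transition is trusted at the end of batch $i$. For $z$ in layer $h$, let $q^\circ(z)$ be the probability that $\mu$ reaches $z$ by a rollout covered up to layer $h$. Trusted sets only grow within a phase. So (8) gives both $q^\circ(z)\le3\hat q^h_\mu(z)$ and $q^\circ(z)\le3\hat q^H_\mu(z)$.

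*Uncovered rollouts.* By (9), (14) and the choice of $N'_m$, a rollout ceases to be covered with probability

$$\sum_{h<H}\ \sum_{z\text{ in layer }h}q^\circ(z)u^h(z)\le H\cdot40SH^2\cdot\frac{126\,\iota DF}{N'_m\theta\varepsilon}\le\frac{5040\,\theta F}{10^8H^2}.$$

There are $H$ layers and $b_{m+1}\le H$. Hence $\langle q_\mu-q^\circ,b_{m+1}\rangle\le5040\cdot10^{-8}\,\theta F$.

*Covered rollouts.* The last batch has length at least $\max\{N'_m,N''_m\}$. So (14) gives

$$\langle q^\circ,w^H\rangle\le\frac{126F}{10^8}\min\Big\{\frac{\theta^2\varepsilon}{H^2},\ \frac{\theta}{H^5S}\Big\}.$$

Since $\iota_{m+1}\le2\iota_m$, we have $b_{m+1}\le2\sigma_{m+1}\sqrt{2w^H}+80SH^3w^H$. Using Cauchy–Schwarz, (6) and $\varepsilon\le F$,

$$\langle q^\circ,b_{m+1}\rangle\le6H\sqrt{2\langle q^\circ,w^H\rangle}+80SH^3\langle q^\circ,w^H\rangle\le\big(96\cdot10^{-4}+10080\cdot10^{-8}\big)\theta F.$$

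Adding the two parts and using $\theta_m\le8\theta_{m+1}$ gives

$$\langle q_\mu,b_{m+1}\rangle\le\frac{\theta_mF}{48}\le\frac{\theta_{m+1}F}6.$$

By (5), $G_m(\mu)\le G_{m+1}(\mu)+2\varepsilon_m$, so $F\le3(\varepsilon_m+\alpha_m)+G_{m+1}(\mu)$. Therefore

$$\langle q_\mu,b_{m+1}\rangle-\theta_{m+1}G_{m+1}(\mu)\le\tfrac12\theta_{m+1}(\varepsilon_m+\alpha_m).$$

Maximizing over $\mu$ proves the lemma. ∎

#### A.5.5 Effort, regret and convergence

Let $x_m=\mathbb E\alpha_m/\varepsilon_m$. Lemma 4, the bound $\alpha_{m+1}\le H^2$ and (7) give

$$x_1\le H,\qquad x_{m+1}\le\theta_{m+1}(2+x_m).$$

By induction, $x_m\le1+H\,100^{1-m}$ for all $m$, and $x_m\le1+\nu H$ for $m\ge2$. Consequently $x_m\le\theta_m(3+\nu H)$ for $m\ge3$.

Since $G\le2H$ always, Lemma 3 and (7) show that every policy $\hat\pi$ deployed in phase $m$ satisfies

$$\mathbb E\,G_m(\hat\pi)\le\varepsilon_m(5\theta_m+23x_m).\tag{15}$$

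**Effort.** For $m\ge3$, combine (1), (4) and (15) with the inequalities of Pinsker and Jensen:

$$\mathbb E\,\mathcal W(v_{\hat\pi},v_{\pi^{\tau_m}})\le\sqrt{\tfrac12\Lambda(5\theta_m+23x_m)}\le m^{-3/2}\sqrt{\Lambda\nu(1+\nu H)}.$$

For $m\le2$, we bound this distance by 1.

Replace each deployed policy by the policy $\pi^{\tau_m}$ of its phase. The resulting sequence starts at $\pi_0=\pi^\infty$ and has length at most $L$. By the triangle inequality, undoing the replacement adds at most twice the above distance per batch. There are $H$ batches per phase, and $\sum_{m\ge3}m^{-3/2}\le\frac32$. Hence

$$\mathbb E\,C\le L+4H+3H\sqrt{\Lambda\nu(1+\nu H)}.$$

**Regret.** Phase $m$ has $HN'_m+N''_m$ episodes. By (5) and (15), each has expected suboptimality $O\big(\varepsilon_m(1+H\,100^{1-m})\big)$.

Suppose that episode $K$ lies in phase $M$. If $M\ge2$, then $K\ge N''_{M-1}\ge H^2D/\varepsilon_{M-1}^2$. So in all cases $M=O(\log(2K))$ and

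$$\frac1{\varepsilon_M}\le\frac1H+2\sqrt{\frac K{H^2D}}.$$

Summing over phases,

$$\mathrm{Regret}(K)=\tilde O\Big(\nu^{-3}\sum_{m\le M}\Big(H^6SD+\frac{H^2D}{\varepsilon_m}\Big)\big(1+H\,100^{1-m}\big)\Big)=\tilde O\Big(\nu^{-3}\big(H^7SD+\sqrt{H^2DK}\big)\Big).$$

The stated bound follows from $D\le SAH$.

**Convergence.** Since $\mathbb E\,C<\infty$, the sequence $v_{\pi_k}$ is almost surely Cauchy. Its expected suboptimality tends to zero, so by bounded convergence its limit is almost surely optimal. ∎
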